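\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\OPT}{\mathrm{OPTn}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Study on the Largest Gain\\ from Splitting Server Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Largest Gain from Splitting Server Resources}
\institute{}
\maketitle

\begin{abstract}
A supplier in Naor's model may split a fixed service rate among any number of observable queues and charge a different toll at each. We compare his revenue with that of the best single server, for arbitrary arrivals. If the jobs have a fixed size and there are $K$ classes of customers with a common waiting cost, we prove that splitting multiplies the revenue by at most $K+\frac13$, and that this constant is best possible. In particular, splitting can pay even when all customers are identical, and the sharp factor is then $4/3$. The same factor $4/3$ is sharp for identical customers with exponential job sizes. For fixed-size jobs with class-dependent waiting costs, the best constant lies between $K+\frac13$ and $\min\{4K/3,\,K+6\}$.
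\end{abstract}

\section{Introduction}
A supplier who owns a fixed amount of server resource can run it as one fast server, or cut it into slower servers and post a toll at each of them. Shen~\cite{shen} proved that, for jobs of a fixed size, cutting never raises the revenue if all the tolls are equal. The same paper mentions that a gain is possible with several classes of customers. This suggests that splitting is only a way of charging different classes different prices. Without congestion, charging $K$ markets separately is worth at most a factor $K$, and it is worth nothing when $K=1$~\cite{malueg}. We ask whether the classes account for the whole gain. \emph{If the supplier may open as many queues as he likes, how much can he gain from $K$ classes, and can he gain anything from one?}

We use Shen's multi-server version of Naor's model~\cite{naor}. A customer of class $k\in\{1,\dots,K\}$ receives a reward $R_k>0$ for service and pays a cost $c_k>0$ per unit of time in the system. The total service rate and the mean job size are normalized to $1$. A \emph{splitting strategy} consists of any finite number of first-come first-served servers, with rates $\mu_j>0$ satisfying $\sum_j\mu_j=1$ and tolls $\theta_j\ge0$. An arriving customer sees all the queues. If his expected time at server $j$, including service, is $f_j$, then his utility there is $R_k-\theta_j-c_kf_j$. He joins a server of largest utility if that utility is nonnegative, and he balks otherwise. Ties between servers are broken arbitrarily.

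The system starts empty. The arrivals form a finite \emph{schedule list} $t_1\le t_2\le\cdots$, with a class attached to each entry. Simultaneous arrivals decide in the order of the list. The list may be random, provided that it is independent of the system and has finite expected length, and revenue then means expected revenue. Long-run revenue rates are covered by Remark~\ref{rem}.

A small example shows that one class is enough for a gain. Let the jobs have size $1$, with $R_1=7$ and $c_1=1$. Four lone customers and one pair arrive, far apart in time. A single server earns at most $30$, either from five customers at toll $6$ or from six at toll $5$. Now split it into a server of rate $2/3$ with toll $5.4$ and a server of rate $1/3$ with toll $4$. The second customer of the pair takes the slow server and everybody else takes the fast one, so the revenue is $31$. The slow server acts as a discount that is used only during congestion.

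We determine what this effect is worth. For fixed-size jobs and a common waiting cost, the supremum of the gain is exactly $K+\frac13$ (Theorem~\ref{thm1}). Each class contributes one unit. The extra third can be collected only once, because collecting it takes the whole resource. With class-dependent waiting costs the excess over $K$ is still at most $6$ (Theorem~\ref{thm2}). For identical customers with exponential job sizes, which is Naor's setting with general arrivals, the supremum is again $4/3$ (Theorem~\ref{thm3}).

The closest earlier result is Shen's equal-toll theorem. Hassin, Shaki and Yovel~\cite{hsy} choose a price and divide a capacity budget in a loss system, and Hassin and Ravner~\cite{hr} divide capacity among infinitely many servers to minimize delay. Sunar, Tu and Ziya~\cite{stz} compare the welfare of pooled and dedicated observable queues. Parallel services with different prices are studied in~\cite{bodas,chau}, where customers respond to average congestion. It is known that identical customers can be made to pay more through priority prices~\cite{alperstein} or state-dependent prices~\cite{chenfrank}, and guarantees for static against dynamic prices in other congestion models are given in~\cite{be,jde}. In our problem every toll is static, and every additional toll has to be given its own share of the resource. We know of no earlier bound on the gain from splitting observable queues with unequal tolls, in terms of the number of classes.

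\section{Splitting strategy for G/D/1 queue(s) with unequal tolls}\label{sec2}
In this section every job has size $1$. A customer who finds remaining work $W_j$ at server $j$ therefore has $f_j=(W_j+1)/\mu_j$. We assume that all classes have the same waiting cost, and we choose the unit of money so that this cost is $1$.

\begin{definition}[OPTn]
Let $N(\phi)$ be the number of customers who join a single server of rate $1$ with toll $\phi$. The best revenue without splitting is $\OPT=\sup_{\phi\ge0}\phi\,\E N(\phi)$.
\end{definition}

\begin{theorem}\label{thm1}
Suppose that the jobs have a fixed size and that the $K$ classes have a common waiting cost.
\begin{itemize}
\item[(a)] For every schedule list, every splitting strategy earns at most $(K+\frac13)\,\OPT$.
\item[(b)] For every $K\ge1$ and $\varepsilon>0$, there are rewards, a schedule list and a splitting strategy that earns more than $(K+\frac13-\varepsilon)\,\OPT$.
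\end{itemize}
\end{theorem}

The idea of (a) is to let the single server keep a fraction $y_j$ of the customers of each split server $j$. The next definition expresses that these customers fit into the single server at toll $\phi$. For a nonempty set $G$ of servers with positive tolls, put
\[
s=\sum_{j\in G}\mu_j,\qquad T=\max_{j\in G}\theta_j,\qquad
z=\sum_{j\in G}\frac{\mu_j\theta_j}{T},\qquad
Z_0=\max_{j\in G}\Big(\theta_j+\frac1{\mu_j}\Big).
\]

\begin{definition}[safe pair]
A toll $\phi>0$ and a vector $y\in[0,1]^G$ form a safe pair for $G$ if, for every real $Z\ge Z_0$ and all integers $n_j$ with $0\le n_j\le\mu_j(Z-\theta_j)$,
\[
\Big\lceil\sum_{j\in G}y_jn_j\Big\rceil\le Z-\phi .
\]
\end{definition}

\begin{lemma}\label{lem1}
Let $V$ and $N_j$ $(j\in G)$ be nonnegative numbers such that $\phi\sum_{j\in G}y_jN_j\le V$ for every safe pair $(\phi,y)$. Then $P=\sum_{j\in G}\theta_jN_j$ satisfies
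\[
P\le\Big(1+\frac s3\Big)V\qquad\text{and}\qquad(1-z)P\le V .
\]
\end{lemma}

The second inequality is needed only in Section~\ref{sec3}. Fix a server $j_0\in G$ with toll $T$, and let $w_j=1-\theta_j/T\in[0,1)$ be the discount at server $j$. The proof has two steps.

\medskip\noindent
\textbf{Step 1.} The following pairs are safe:
\begin{itemize}
\item[(i)] $\phi=T(1-\sum_{j\in S}\mu_jw_j)$ with $y$ the indicator of $S$, for any $S\subseteq G$;
\item[(ii)] $\phi=(1-s/4)T$ with $y_j=1-w_j$, if $\mu_{j_0}\le s/4$;
\item[(iii)] $\phi=(1-z)T$ with $y_j=1-w_j$, if $z\le1/2$.
\end{itemize}

\begin{proof}
Take $Z$ and $n_j$ as in the definition, and put $u=Z-T$. Then
\[
u\ge1/\mu_{j_0}\qquad\text{and}\qquad n_j\le\mu_j(u+Tw_j).
\]

For (i), the sum $\sum_{j\in S}n_j$ is an integer, and it is at most $u+T\sum_{j\in S}\mu_jw_j=Z-\phi$.

For (ii), put $U=su\ge4$ and $H=sT$, and let
\[
\nu=\sum_jn_j,\qquad \omega=\sum_jn_jw_j,\qquad q=\lceil\nu-\omega\rceil,\qquad e=\nu-q .
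\]
Then $e\ge0$ and $\omega<e+1$. Since $U+H/4\le u+sT/4=Z-\phi$, it suffices to prove $q\le U+H/4$. Suppose instead that $q>U+H/4$, so that $\nu\ge q>4$. By the Cauchy--Schwarz inequality,
\begin{align*}
\nu^2&\le\Big(\sum_j\frac{n_j}{u+Tw_j}\Big)\Big(\sum_jn_j(u+Tw_j)\Big)\\
&\le s(\nu u+T\omega)=\nu U+H\omega<\nu\Big(q-\frac H4\Big)+H(e+1).
\end{align*}
Write $p=q-4$, so that $\nu=p+e+4$. The last inequality becomes
\[
(p+e+4)\,e<\frac H4\,(3e-p).
\]
The left side is nonnegative, so $3e-p>0$. Also $H/4<q-U\le p$. Hence $(p+e+4)e<p(3e-p)$, that is, $(e-p)^2+4e<0$. This is impossible.

For (iii), we have $z\ge\mu_{j_0}$, and so $zu\ge1$. Since $\sum_jy_jn_j\le\sum_jy_j\mu_j(u+T)=z(u+T)$,
\[
\Big\lceil\sum_jy_jn_j\Big\rceil\le z(u+T)+1\le2zu+zT\le u+zT=Z-\phi .
\]
This completes Step 1.\qed
\end{proof}

\noindent
\textbf{Step 2.} These pairs imply both inequalities of Lemma~\ref{lem1}.

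\begin{proof}
If $\mu_{j_0}\le s/4$, the pair (ii) gives $(1-s/4)P\le V$. This proves the first inequality, because $(1+s/3)(1-s/4)=1+s(1-s)/12\ge1$.

Now let $\mu_{j_0}>s/4$, so that the other servers of $G$ have total rate less than $3s/4\le3/4$. For $x\in(0,1]$ let $S_x=\{j\in G:1-w_j\ge x\}$, and put $g(v)=v/(1-v)$. The pairs (i) give
\[
P=\int_0^1T\sum_{j\in S_x}N_j\,dx\le V\int_0^1\Big(1+g\Big(\sum_{j\in S_x}\mu_jw_j\Big)\Big)\,dx .
\]
The function $g$ is convex with $g(0)=0$. Moreover $w_{j_0}=0$, and the weights $\frac43\mu_j$ for $j\ne j_0$ have sum at most $1$. By Jensen's inequality,
\[
g\Big(\sum_{j\in S_x}\mu_jw_j\Big)\le\sum_{j\in S_x\setminus\{j_0\}}\frac43\mu_j\,g\Big(\frac34w_j\Big)
=\sum_{j\in S_x\setminus\{j_0\}}\frac{\mu_jw_j}{1-\frac34w_j}.
\]
Server $j$ belongs to $S_x$ for an interval of $x$ of length $1-w_j$. Also $w(1-w)\le\frac49(1-\frac34w)$, since the difference of the two sides is $(w-\frac23)^2$. Therefore
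\[
P\le V\Big(1+\sum_{j\ne j_0}\mu_j\,\frac{w_j(1-w_j)}{1-\frac34w_j}\Big)\le V\Big(1+\frac49\cdot\frac{3s}4\Big)=\Big(1+\frac s3\Big)V .
\]

If $z\le1/2$, the pair (iii) gives the second inequality. If $z>1/2$, the first inequality gives $(1-z)P\le\frac12\cdot\frac43V\le V$.\qed
\end{proof}

The next lemma turns fractions of customers into actual customers, and it holds for arbitrary waiting costs. At a single server with toll $\phi$, a customer $i$ of class $k$ joins exactly when his time in the system would be at most $d_i=(R_k-\phi)/c_k$. The proof uses the rounding of partial sums from systematic sampling~\cite{madow}. It then shows, by a standard exchange argument, that extra arrivals do not lower the throughput, which is the principle in Step~2 of~\cite{shen}.

\begin{lemma}\label{lem2}
Fix a schedule list and a toll $\phi$. Let $x_i\in[0,1]$ be weights such that, whenever $i\le i'$ and $x_i,x_{i'}>0$,
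\begin{equation}\label{eq:window}
\Big\lceil\sum_{h=i}^{i'}x_h\Big\rceil\le t_{i'}-t_i+d_{i'} .
\end{equation}
Then $N(\phi)\ge\sum_ix_i$.
\end{lemma}

\begin{proof}
Let $X_0=0$ and $X_i=x_1+\dots+x_i$. Let $a_1<a_2<\cdots$ be the indices $i$ with $\lceil X_i\rceil>\lceil X_{i-1}\rceil$. They have positive weights, and there are $\lceil\sum_ix_i\rceil$ of them. The number of them between $i$ and $i'$ inclusive is $\lceil X_{i'}\rceil-\lceil X_{i-1}\rceil\le\lceil X_{i'}-X_{i-1}\rceil$. Put $C_0=-\infty$ and $C_l=\max\{C_{l-1},t_{a_l}\}+1$. By~\eqref{eq:window},
\[
C_l=\max_{1\le h\le l}\,(t_{a_h}+l-h+1)\le t_{a_l}+d_{a_l}.
\]

Now run the single server on the full list. We show by induction that an $l$-th customer joins, that his index is at most $a_l$, and that he finishes by time $C_l$. Assume this for $l-1$, where there is nothing to assume if $l=1$. If no $l$-th customer has joined before customer $a_l$, then exactly $l-1$ have joined. Customer $a_l$ would then finish by $\max\{C_{l-1},t_{a_l}\}+1=C_l\le t_{a_l}+d_{a_l}$, so he joins. In either case the $l$-th customer has index at most $a_l$, and he finishes by $\max\{C_{l-1},t_{a_l}\}+1=C_l$.\qed
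\end{proof}

We can now prove both parts of \textbf{Theorem~\ref{thm1}}.

\begin{proof}[of Theorem~\ref{thm1}(a)]
Classes with equal rewards can be merged, so let $0=R_0<R_1<\dots<R_K$. Group the servers by the cost of using them when they are empty:
\[
G_k=\{j:\ \theta_j>0,\ R_{k-1}<\theta_j+1/\mu_j\le R_k\},\qquad s_k=\sum_{j\in G_k}\mu_j .
\]
Servers outside these groups earn nothing. Let $N_j$ be the number of customers who join server $j$. Fix a nonempty $G_k$ and a safe pair $(\phi,y)$ for it. We claim that on every list
\begin{equation}\label{eq:claim}
N(\phi)\ge\sum_{j\in G_k}y_jN_j .
\end{equation}

Set $x_i=y_j$ if customer $i$ joins a server $j\in G_k$, and $x_i=0$ otherwise. Take $i\le i'$ with $x_i,x_{i'}>0$. Let $R'$ be the reward of customer $i'$, and put $Z=t_{i'}-t_i+R'$. Since this customer uses a server in $G_k$, we have $R'>R_{k-1}$, and hence $Z\ge R'\ge R_k\ge Z_0$. Let $n_j$ be the number of customers among $i,\dots,i'$ who join server $j$.

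For any customer $h$ and any server $j$, let $\ell_j(h)$ be $\theta_j$ plus the time at which $h$ would finish if he joined $j$. Each $\ell_j(h)$ is nondecreasing in $h$, and so is $\ell(h)=\min_j\ell_j(h)$. All waiting costs equal $1$, so a customer $h$ who joins chooses a server attaining $\ell(h)$, whatever his class. Also $\ell(i')\le t_{i'}+R'$, because customer $i'$ joins.

Suppose that $j\in G_k$ and $n_j\ge1$, and let $h$ be the last of these $n_j$ customers. All of them start service at time $t_i$ or later, so
\[
\theta_j+t_i+\frac{n_j}{\mu_j}\le\ell_j(h)=\ell(h)\le\ell(i')\le t_{i'}+R' .
\]
Thus $n_j\le\mu_j(Z-\theta_j)$, which is also true if $n_j=0$. Since the pair is safe,
\[
\Big\lceil\sum_{h=i}^{i'}x_h\Big\rceil=\Big\lceil\sum_{j\in G_k}y_jn_j\Big\rceil\le Z-\phi=t_{i'}-t_i+d_{i'} .
\]
Lemma~\ref{lem2} now gives~\eqref{eq:claim}.

Taking expectations, we can apply Lemma~\ref{lem1} to the numbers $\E N_j$ with $V=\OPT$. The group $G_k$ earns at most $(1+s_k/3)\,\OPT$. The groups are disjoint, so $\sum_ks_k\le1$, and summing over $k$ proves (a).\qed
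\end{proof}

\begin{proof}[of Theorem~\ref{thm1}(b)]
Let $r\ge4$ be an even integer. For $1\le k\le K$ put
\[
R_k=r^{2K+k},\qquad \mu_k=r^{-2(K-k)-1},\qquad \theta_k=\Big(1-\frac2r\Big)R_k,\qquad b_k=\frac{\mu_kR_k}{r}=r^{3k-2}.
\]
Write $R=R_K$ and $V=9R^2$. Server $k$ has rate $\mu_k$ and toll $\theta_k$. In addition there are $(\frac12-\frac1r)R$ \emph{overflow servers}, each with rate $2/R$ and toll $R/2-1$. Their total rate is $1-2/r$, and $\sum_k\mu_k<2/r$. The remaining resource goes to a server whose toll exceeds $R$, which nobody uses.

The list consists of batches of simultaneous arrivals. The batches are more than $R$ apart, so each finds an empty system, with or without splitting. There are three kinds:
\begin{itemize}
\item for each $k<K$, a total of $V/R_k$ customers of class $k$, in small batches of size $b_k$;
\item a total of $8R=\frac89V/R$ customers of class $K$, in small batches of size $b_K$;
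\item $16$ large batches, each with $R$ customers of class $K$.
\end{itemize}
All the numbers of batches are integers.

\emph{The split system.} Consider a small batch of class $k$. Each of its customers can use server $k$ at a total cost of at most $\theta_k+b_k/\mu_k=(1-1/r)R_k$, so nobody balks. A server $l$ with $k<l\le K$ has toll at least $(r-2)R_k$, and an overflow server costs at least $R-1$. Both amounts exceed $(1-1/r)R_k$. The servers $l<k$ together accept at most
\[
\sum_{l<k}\mu_lR_k\le\frac{2\mu_kR_k}{r^2}=\frac{2b_k}{r}
\]
customers. Hence at least $(1-2/r)b_k$ customers pay $\theta_k$. The small batches therefore yield at least $(1-2/r)^2(K-1+\frac89)V$ in total.

In a large batch, each usable server $j$ accepts at most $\mu_j(R-\theta_j)<\mu_jR$ customers, so somebody balks. An empty overflow server offers utility $1$, so all the overflow servers are occupied by then. The large batches therefore yield at least
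\[
16\Big(\frac12-\frac1r\Big)R\Big(\frac R2-1\Big)\ge\Big(1-\frac2r\Big)^2\cdot\frac49V .
\]
The whole revenue is at least $(1-2/r)^2(K+\frac13)V$.

\emph{The single server.} If $R_{K-1}<\phi\le R$, only class $K$ can join, and at most $R-\phi$ customers join from a large batch. The revenue is at most
\[
\phi\,\big(8R+16(R-\phi)\big)=9R^2-(4\phi-3R)^2\le V .
\]
If $R_{k-1}<\phi\le R_k$ with $k<K$, only the classes $l\ge k$ can join. The revenue is at most
\[
R_k\Big(\sum_{l=k}^{K-1}\frac V{R_l}+24R\Big)\le\Big(1+\frac5r\Big)V .
\]
Thus $\OPT\le(1+5/r)V$, and letting $r\to\infty$ proves (b).\qed
\end{proof}

The proof also gives a rule that needs no knowledge of the arrivals. Consider a shop with identical customers and several counters, each of which has a positive toll and is acceptable when empty. Suppose that the most expensive counter has at most a quarter of the resource. By the pair (ii), one pooled counter charging three quarters of the highest toll keeps at least three quarters of the revenue on every list. Behind this rule is the inequality $w(1-w)\le\frac14$, which also produces the factor $4/3$ in selfish routing with affine costs~\cite{css}.

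\section{Splitting strategy for class-dependent waiting costs}\label{sec3}
We keep the job size fixed and allow the costs $c_k$ to differ. Two classes may now rank the servers differently, so the argument with $\ell(h)$ is not available. Instead we bound each class separately, and we show that only a bounded total excess can come from classes sharing servers.

\begin{theorem}\label{thm2}
Suppose that the jobs have a fixed size and that the $K$ classes have arbitrary rewards and waiting costs. For every schedule list, every splitting strategy earns at most $\min\{4K/3,\,K+6\}\cdot\OPT$.
\end{theorem}

In this section and the next, let
\[
G_k=\{j:\ \theta_j>0,\ \theta_j+c_k/\mu_j\le R_k\}
\]
be the set of servers with positive tolls that class $k$ can use. These sets may overlap. A class with $G_k=\emptyset$ pays nothing and is ignored. Let $N_{jk}$ be the number of customers of class $k$ who join server $j$, and let $M_k=\sum_{j\in G_k}N_{jk}$.

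\begin{lemma}\label{lem3}
For every list and every server $j$ with $\theta_j>0$,
\[
\sum_{k:\,j\in G_k}M_k\le3N(\theta_j/2).
\]
\end{lemma}

\begin{proof}
Put $\phi=\theta_j/2$, and run the single server with toll $\phi$ on the same list. At most $N(\phi)$ of the customers counted on the left join it. We charge the others to its busy periods, as is usual in scheduling with deadlines.

Let $i$ be a counted customer of class $k$. Since $j\in G_k$, we have $R_k\ge2\phi+c_k$, and hence $d_i\ge1+\phi/c_k$. His time in the split system is at most $R_k/c_k=d_i+\phi/c_k\le2d_i-1$.

Suppose that he balks at the single server, where he finds work $W$. Then $W+1>d_i\ge1$, so he arrives during a busy period $[\beta,\beta+L]$, and $t_i+W\le\beta+L$. Here $L$ is the number of jobs served in that period. In the split system he finishes strictly before
\[
t_i+2W+1\le\beta+2L+1 .
\]
So the split system serves all the counted customers who balk during this busy period within an interval shorter than $2L+1$. Its total rate is $1$, so there are at most $2L$ of them. The lengths $L$ add up to $N(\phi)$, which proves the lemma.\qed
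\end{proof}

\begin{proof}[of Theorem~\ref{thm2}]
Fix a class $k$, choose the unit of money so that $c_k=1$, and let $(\phi,y)$ be safe for $G_k$. Set $x_i=y_j$ if customer $i$ has class $k$ and joins $j\in G_k$, and $x_i=0$ otherwise. Take $i\le i'$ with positive weights, and put $Z=t_{i'}-t_i+R_k\ge Z_0$. A customer of class $k$ among $i,\dots,i'$ who joins $j$ starts no earlier than $t_i$ and finishes by $t_{i'}+R_k-\theta_j$. There are therefore at most $\mu_j(Z-\theta_j)$ such customers. Safety gives~\eqref{eq:window}, and Lemma~\ref{lem2} gives $N(\phi)\ge\sum_{j\in G_k}y_jN_{jk}$.

Let $P_k$ be the expected revenue from class $k$, and let $T_k$ and $z_k$ be the quantities $T$ and $z$ of the set $G_k$. Lemma~\ref{lem1} gives
\[
P_k\le\tfrac43\,\OPT\qquad\text{and}\qquad P_k\le\OPT+z_kP_k .
\]
Neither inequality depends on the unit of money. Summing the first over $k$ gives the bound $4K/3$.

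In the second, $P_k\le T_k\,\E M_k$ implies $z_kP_k\le\E M_k\sum_{j\in G_k}\mu_j\theta_j$. By Lemma~\ref{lem3},
\begin{align*}
\sum_kP_k&\le K\cdot\OPT+\sum_j\mu_j\theta_j\sum_{k:\,j\in G_k}\E M_k\\
&\le K\cdot\OPT+6\sum_j\mu_j\,\frac{\theta_j}2\,\E N(\theta_j/2)\le(K+6)\,\OPT .
\end{align*}
This proves the theorem.\qed
\end{proof}

\section{Splitting strategy for G/M/1 queue(s)}
Now let the job sizes be independent exponential variables of mean $1$, independent of the list and unknown to the customers. As in~\cite{naor}, a customer sees the number $Q_j$ of jobs at server $j$ and uses $f_j=(Q_j+1)/\mu_j$. We define $N(\phi)$ and $\OPT$ as before, with exponential service at the single server as well.

\begin{theorem}\label{thm3}
Suppose that the job sizes are exponential with a common mean. For every schedule list and all rewards and waiting costs, every splitting strategy earns at most $\frac43K\cdot\OPT$. Statement (b) of Theorem~\ref{thm1} also holds in this model. In particular, the best constant for identical customers is $4/3$.
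\end{theorem}

\begin{proof}
Let $\Pi_j$ be independent Poisson processes with rates $\mu_j$, independent of the list. Each point of $\Pi_j$ removes one job from server $j$, if there is one. Drive the single server in the same way by $\Pi=\sum_j\Pi_j$, which has rate $1$. Both systems then have the correct laws.

Between arrivals $i$ and $i+1$, the number of jobs at the single server falls by $\Pi(t_{i+1})-\Pi(t_i)$ or reaches zero. Customer $i$ joins exactly when the number he finds, plus one, is at most $d_i$. These are the rules for the remaining work of a fixed-size server with arrival times $\Pi(t_i)$. Hence Lemma~\ref{lem2} holds on every sample path, with $\Pi(t_i)$ in place of $t_i$.

Fix a class $k$, normalize $c_k=1$, and let $(\phi,y)$ be safe for $G_k$. Define $x_i$ as in the proof of Theorem~\ref{thm2}, and take $i\le i'$ with positive weights. For $j\in G_k$ let $n_j$ count the customers of class $k$ among $i,\dots,i'$ who join $j$, and let $B_j=\lfloor\mu_j(R_k-\theta_j)\rfloor$. Just after the last of them joins, server $j$ holds at most $B_j$ jobs. Thus
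\[
n_j\le B_j+\Pi_j(t_{i'})-\Pi_j(t_i).
\]
We use $y_j\le1$, and we apply safety to the integers $B_j$ with $Z=R_k$. This gives
\[
\Big\lceil\sum_{j\in G_k}y_jn_j\Big\rceil\le\Big\lceil\sum_{j\in G_k}y_jB_j\Big\rceil+\Pi(t_{i'})-\Pi(t_i)\le\Pi(t_{i'})-\Pi(t_i)+R_k-\phi .
\]
By Lemma~\ref{lem2}, $N(\phi)\ge\sum_{j\in G_k}y_jN_{jk}$. After taking expectations, Lemma~\ref{lem1} shows that class $k$ pays at most $\frac43\,\OPT$. Summing over $k$ proves the upper bound.

For the lower bound, use the construction of Theorem~\ref{thm1}(b), with the batches a distance $\Delta$ apart. A batch that finds an empty system behaves exactly as it does with fixed-size jobs. No server ever holds more than $R$ jobs. So, as $\Delta\to\infty$, every batch finds an empty system with probability tending to $1$, uniformly in the toll of the single server. The revenue is always at most $R$ times the length of the list. Both estimates of that proof therefore hold up to an error that tends to zero.\qed
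\end{proof}

\begin{remark}\label{rem}
Each of our upper bounds compares the split system with a weighted sum of the revenues at finitely many single tolls. The tolls and weights depend only on the splitting strategy and on the parameters $R_k$ and $c_k$. Applying the bounds to the arrivals before time $t$ and dividing by $t$, we get the same constants for long-run revenue rates, defined as upper limits. The lower bounds carry over by repeating the list periodically.
\end{remark}

\section{Conclusion and Future work}
For fixed-size jobs and $K$ classes with a common waiting cost, the supremum of the gain from splitting is $K+\frac13$, taken over all rewards, arrivals, tolls and numbers of servers. The customer classes therefore explain all of the worst-case gain except for one third. For identical customers this third is the entire gain, with either fixed or exponential job sizes.

We have not determined the exact constant for $K\ge2$ when the waiting costs differ or when the job sizes are exponential. In both cases it is at least $K+\frac13$, and we do not know an example that exceeds this value.

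The examples that approach the bound use batch arrivals and many slow servers. Our upper bounds apply to Poisson arrivals and to a small number of servers, but they need not be sharp there. It would be interesting to find the best constant for Poisson arrivals, and the number of servers needed to come within $\varepsilon$ of $4/3$ with identical customers.

\end{document}
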